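# A Short Solution of the Reconnaissance Game with Half-Planar Target and Retreat Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reconnaissance game of Lee and Bakolas, an Intruder approaches a target half-plane and must then reach a disjoint retreat half-plane without being captured, at zero distance, by a faster Defender. Their main theorem gives the Value function and state-feedback equilibrium strategies of the approach phase, at states where retreat can be guaranteed and the Value is nonnegative. This paper gives a short, self-contained proof on that whole domain, with a sign correction in the heading formulas. The square root in the Value function is the vertical distance that the Intruder can still travel, and one identity for its rate of change governs both the approach and the retreat. The proof uses no co-states, parameter optimization or verification theorem.

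## I. Introduction

An agent on a reconnaissance mission has to come back, so each step toward the target also lengthens its escape. The resulting game is usually split into an approach phase and a retreat phase, whose solutions must then be matched. This paper shows that for half-planar regions one calculation handles both phases.

*Literature review*: Target guarding goes back to Isaacs [1], whose geometric method steers the defender toward the point of the intruder's Apollonius disk nearest to the target. Analytical barriers for guarding a line appear in [2], and convex targets are treated in [3]. Isaacs' method is developed into a guaranteed feedback strategy in [4], and into a discrete-time strategy for positive capture radii in [5]. Dorothy et al. [6] confine an evader near its initial Apollonius disk by differentiating a scalar function and comparing the lengths of two vectors. The calculations below are of the same kind.

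Plante and Levis [7] studied reconnaissance of a point target by decomposition into phases. Lee and Bakolas [8] solved the half-planar game, and theirs is the only earlier proof known to us. They quote the solution of the retreat phase from [3]. They then apply first-order necessary conditions, with four co-states and a multiplier, to a relaxed approach problem with a prescribed retreat point and final separation. Finally, they optimize over these parameters and check the Hamilton-Jacobi-Isaacs (HJI) equation. The step that matches the optimized retreat point with the retreat phase is only sketched there.

*Statement of contributions*: We reprove Theorem 2 of [8], and prove the saddle-point inequalities directly against all measurable controls of the opponent. The Value function and the equilibrium headings are due to [8], up to the signs discussed in Remark 2. The simplification comes from the two-sign identity (11). With the upper sign, it is an explicit form of the HJI equation checked in [8]. With the lower sign, it shows that the mirror image of the approach heading is a safe retreat. Thus no relaxed problem is needed and there is nothing to match. The retreat barrier (Lemma 1) and the Defender's response to an Intruder that crosses it (Theorem 1(b)) are known [1], [2], [4]. Each is proved here in a few lines, so that no result on differential games is assumed.

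*Outline*: Section II states the game. Section III establishes the identity and applies it to the retreat phase. Section IV proves the main theorem. Section V evaluates an example, and Section VI concludes.

## II. Problem Formulation

The Intruder $I=(x_I,y_I)$ and the Defender $D=(x_D,y_D)$ move in the plane according to

$$
\dot I=(\cos\phi,\sin\phi),\qquad \dot D=\alpha(\cos\psi,\sin\psi),\qquad \alpha>1. \tag{1}
$$

The state is $\mathbf x=(I,D)$. A superscript $0$ marks initial values, and $y_I^0>0$. The target region is $\mathcal T=\{y\ge l\}$, with $l>0$, and the retreat region is $\mathcal R=\{y\le0\}$.

Play stops at the first time $t_f$ at which the Intruder reaches $\mathcal R$ or is captured. Capture means $I=D$ with $y_I>0$, so a tie on the $x$-axis goes to the Intruder. The Intruder minimizes, and the Defender maximizes,

$$
J=\min_{0\le t\le t_f}\operatorname{dist}(I(t),\mathcal T). \tag{2}
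$$

The Intruder is required to return, so we put $J=+\infty$ if it does not reach $\mathcal R$.

The Apollonius disk $\mathcal A=\{z:|z-D|\ge\alpha|z-I|\}$ contains $I$. Completing the square gives its center and radius:

$$
c=(c_x,c_y)=\frac{\alpha^2I-D}{\alpha^2-1},\qquad r=\frac{\alpha|I-D|}{\alpha^2-1}. \tag{3}
$$

The domain of the retreat phase (Phase II) in [8] is

$$
\mathcal X_{\rm II}=\{\mathbf x:\mathcal A\cap\mathcal R\ne\emptyset\}. \tag{4}
$$

It contains every state with $I\in\mathcal R$. It contains no capture state, since $\mathcal A=\{I\}$ at capture.

The approach phase (Phase I) ends at a time $t_s$ chosen by the Intruder, subject to $\mathbf x(t_s)\in\mathcal X_{\rm II}$. Its payoff is

$$
J_{\rm I}=l-y_I(t_s), \tag{5}
$$

with $J_{\rm I}=+\infty$ if no such time is chosen. We treat $J_{\rm I}$ and $J$ together.

Every guarantee below is proved against an arbitrary measurable heading of the opponent. It therefore holds against any opposing strategy that generates a trajectory. Our own feedback laws are locally Lipschitz wherever they are used, so they generate unique trajectories. Time derivatives are understood almost everywhere.

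## III. Phase II: Retreat Phase

### A. The Vertical Range

Define

$$
\xi=\frac{x_I-x_D}{\alpha^2-1},\qquad 
\rho=\sqrt{(\alpha^2-1)\xi^2+\frac{y_D^2}{\alpha^2}},\qquad 
\tau=\sqrt{\xi^2+\rho^2}. \tag{6}
$$

Let $p=(c_x,0)$ be the projection of $c$ onto the $x$-axis. By (3) and (6),

$$
p-I=(\xi,-y_I),\qquad p-D=(\alpha^2\xi,-y_D),\qquad |p-D|=\alpha\tau. \tag{7}
$$

The Defender thus needs time $\tau$ to reach $p$. In that time the Intruder can cover the horizontal offset $\xi$ together with a vertical distance $\rho$, which we call its *vertical range*. Climbing to height $h$ and returning takes vertical distance $2h-y_I$. This suggests that the greatest safe height is $(y_I+\rho)/2$, as Theorem 2 will confirm.

**Lemma 1.** *If $y_I>0$, then $\mathbf x\in\mathcal X_{\rm II}$ if and only if $y_I\le\rho$.*

*Proof.* The disk $\mathcal A$ contains $I$, which lies above the $x$-axis. Hence it meets $\mathcal R$ exactly when it meets the axis, that is, when it contains $p$. By (7), this means $\xi^2+y_I^2\le\tau^2=\xi^2+\rho^2$. ∎

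For $\rho>0$, define the feedback headings $\phi^\star$ and $\psi^\star$ by

$$
(\cos\phi^\star,\sin\phi^\star)=\frac{(\xi,\rho)}{\tau}, \tag{8}
$$

$$
(\cos\psi^\star,\sin\psi^\star)=\frac{p-D}{|p-D|}=\frac{(\alpha\xi,-y_D/\alpha)}{\tau}. \tag{9}
$$

Since $\cos\psi^\star=\alpha\cos\phi^\star$, we have

$$
\sin\phi^\star\ge\sqrt{1-\alpha^{-2}}>0. \tag{10}
$$

**Lemma 2.** *Along any trajectory, while $\rho>0$,*

$$
\boxed{\ \dot\rho\pm\dot y_I=\frac{\tau}{\rho}\Big[\cos(\phi\mp\phi^\star)-\cos(\psi-\psi^\star)\Big].\ } \tag{11}
$$

*Proof.* Differentiating $\rho^2$ and using (9) gives

$$
\rho\dot\rho=\xi(\cos\phi-\alpha\cos\psi)+\frac{y_D}{\alpha}\sin\psi=\xi\cos\phi-\tau\cos(\psi-\psi^\star).
$$

Add $\pm\rho\dot y_I=\pm\rho\sin\phi$ and use (8). ∎

### B. Winning Regions

Let $m=c_y-r$ be the height of the lowest point of $\mathcal A$, so that $\mathcal X_{\rm II}=\{m\le0\}$. Let $\bar\psi$ be the feedback that points the Defender at $(c_x,\max\{m,0\})$. It equals $\psi^\star$ on $\mathcal X_{\rm II}$ and is Isaacs' strategy elsewhere.

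Before play stops, this aim point differs from $D$. On $\mathcal X_{\rm II}$ this follows from $\tau\ge\rho\ge y_I>0$. Elsewhere the aim point lies in $\mathcal A$ and $D$ does not. Hence the direction $\bar\psi$ is well defined and locally Lipschitz.

**Theorem 1.** *The following hold whatever the opponent does.*

*(a) From a state in $\mathcal X_{\rm II}$ with $y_I>0$, the feedback $\phi=-\phi^\star$ takes the Intruder to $\mathcal R$ in finite time without capture.*

*(b) Under $\bar\psi$, a state outside $\mathcal X_{\rm II}$ never enters $\mathcal X_{\rm II}$. In particular, the Intruder does not reach $\mathcal R$ from such a state.*

*Proof.* (a) By (11) with the lower sign, $\rho-y_I$ is nondecreasing. Thus $\rho\ge y_I>0$ until the Intruder reaches $\mathcal R$. The feedback therefore remains defined, and the state remains in $\mathcal X_{\rm II}$, which excludes capture. By (10), $y_I$ reaches zero in finite time.

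(b) Put $e=(I-D)/|I-D|$ and $n=(0,1)$. Differentiating $(\alpha^2-1)m=\alpha^2y_I-y_D-\alpha|I-D|$ gives

$$
(\alpha^2-1)\dot m=\alpha(\alpha n-e)\cdot\dot I+(\alpha e-n)\cdot\dot D. \tag{12}
$$

While $m>0$, the Defender moves along $c-rn-D=r(\alpha e-n)$. The right side of (12) is then at least $\alpha(|\alpha e-n|-|\alpha n-e|)$, which is zero because $e$ and $n$ are unit vectors. So once $m$ is positive, it cannot decrease. ∎

**Remark 1.** Although we do not need it, $\bar\psi$ ends every play in finite time, so case (b) ends in capture. In $\mathcal X_{\rm II}$ we have $\rho\dot\rho\le|\xi|-\tau\le-(1-1/\alpha)\rho$. Outside it, the nonnegative quantity $\alpha|I-D|-(y_I-y_D)$ has derivative $(\alpha e-n)\cdot(\dot I-\dot D)\le-(\alpha-1)^2$.

## IV. Phase I: Approach Phase

### A. Value Function and Equilibrium Strategies

**Theorem 2** (Lee and Bakolas [8, Theorem 2]). *Let*

$$
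V_{\rm I}(\mathbf x)=l-\frac{y_I+\rho}{2}
=l-\frac12\left(y_I+\sqrt{\frac{(x_I-x_D)^2}{\alpha^2-1}+\frac{y_D^2}{\alpha^2}}\right), \tag{13}
$$

*and let $\mathcal X_{\rm I}=\{\mathbf x\in\mathcal X_{\rm II}:V_{\rm I}(\mathbf x)\ge0\}$. For every $\mathbf x^0\in\mathcal X_{\rm I}$ with $y_I^0>0$, the Value of the game is $V_{\rm I}(\mathbf x^0)$, for both payoffs $J_{\rm I}$ and $J$. The following strategies form a saddle point.*

- *The Intruder uses $\phi^\star$ until the first time $t_s$ at which $y_I=\min\{\rho,l\}$, and then retreats with $-\phi^\star$.*
- *The Defender uses $\bar\psi$, which equals $\psi^\star$ as long as the state is in $\mathcal X_{\rm II}$.*

*Proof.* Put $h=(y_I^0+\rho^0)/2=l-V_{\rm I}(\mathbf x^0)$. By Lemma 1 and the definition of $\mathcal X_{\rm I}$, we have $y_I^0\le h\le\min\{\rho^0,l\}$.

*The Intruder attains height $h$.* Let the Intruder follow its strategy against any $\psi$. Up to $t_s$ we have $0<y_I\le\rho$, so $\phi^\star$ is defined and the state is in $\mathcal X_{\rm II}$, which excludes capture. By (10), $t_s$ is finite. By (11) with the upper sign, $\rho+y_I$ is nondecreasing on $[0,t_s]$. At $t_s$, therefore, either $y_I=l\ge h$ or

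$$
2y_I=\rho+y_I\ge2h.
$$

The Intruder then returns safely by Theorem 1(a). Hence $J_{\rm I}$ and $J$ are at most $l-h$.

*The Defender concedes no more than $h$.* Let the Defender use $\bar\psi$ against any $\phi$. If the payoff is finite, then $\mathbf x(t_1)\in\mathcal X_{\rm II}$, where $t_1=t_s$ for $J_{\rm I}$ and $t_1=t_f$ for $J$. By Theorem 1(b), the state lies in $\mathcal X_{\rm II}$ throughout $[0,t_1]$. Thus $0<y_I\le\rho$ and $\psi=\psi^\star$ before $t_1$. By (11) with the upper sign, $\rho+y_I$ is nonincreasing, so on $[0,t_1]$,

$$
2y_I\le\rho+y_I\le2h.
$$

Hence the payoff is at least $l-h$.

The two guarantees coincide, so the strategies form a saddle point with Value $l-h$. ∎

### B. Comparison with the Original Solution

**Remark 2.** The headings in [8] are written as

$$
\operatorname{atan2}\big(\sqrt{1-\Lambda^2},\Lambda\big),\qquad
\operatorname{atan2}\big(-\sqrt{1-\alpha^2\Lambda^2},\alpha\Lambda\big),
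$$

where

$$
\Lambda=\left(\alpha^2+\frac{(\alpha^2-1)^2}{\alpha^2}\,\frac{y_D^2}{(x_I-x_D)^2}\right)^{-1/2}=\frac{|\xi|}{\tau}.
$$

For $x_I>x_D$ and $y_D\ge0$, these are exactly (8) and (9). Our formulas also cover $x_I=x_D$ and $y_D<0$.

For $x_I<x_D$, the sign of $\Lambda$ must be reversed. To see that this is necessary, suppose that $y_I^0<\rho^0$ and that the Intruder departs from $\phi^\star$ throughout an initial time interval. Against $\bar\psi$, (11) shows that $\rho+y_I$ drops strictly and never recovers within $\mathcal X_{\rm II}$. The payoff then exceeds $V_{\rm I}(\mathbf x^0)$.

**Remark 3.** The matching step deferred in [8] follows as a by-product. In equilibrium play, $\cos\psi=\alpha\cos\phi$, so $\dot c_x=0$ and $p$ is fixed. The Defender runs straight to $p$, and the Intruder's heading is constant in each phase. Since $\rho+y_I=2h$ during the approach, the switch occurs at $y_I=\rho=h$.

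At that moment (7) gives $|p-D|=\alpha|p-I|$. Thus $p$ is the lowest point of $\mathcal A$, and $\mathcal A\cap\mathcal R=\{p\}$. Consequently $p$ is the unique maximizer of $|z-D|-\alpha|z-I|$ over $z\in\mathcal R$, which is the optimal retreat point of [8]. The heading $-\phi^\star$ points at it.

## V. Numerical Example

Take the data of [8]: $I^0=(0.5,0.1)$, $D^0=(0.1,0.9)$, $\alpha=1.2$ and $l=1$. Then

$$
\rho^0\approx0.9624,\qquad h\approx0.5312,\qquad V_{\rm I}\approx0.4688,\qquad p\approx(1.4091,0).
$$

In equilibrium the Intruder turns at $t_s=(h-y_I^0)\tau^0/\rho^0\approx0.593$, and both agents reach $p$ at $t_f=\tau^0\approx1.324$. The simulation in [8] reports the Value $0.4682$ and the times $0.593$ and $1.321$.

## VI. Conclusion

The half-planar reconnaissance game is governed by the Intruder's vertical range $\rho$. Retreat can be guaranteed exactly when $y_I\le\rho$. In that region, the Intruder can keep $\rho+y_I$ from falling as it climbs and $\rho-y_I$ from falling as it descends, while the Defender can keep $\rho+y_I$ from rising. All three facts come from (11), and they yield the Value function and equilibrium strategies of Lee and Bakolas.
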